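# On concentration of self-bounding functions: a proof by tangency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the Bernstein-like inequalities of Boucheron, Lugosi, and Massart for self-bounding functions, with the same hypotheses and constants. The proof does not use the Herbst argument. Instead of solving a differential inequality, we apply the modified logarithmic Sobolev inequality at one point, where the logarithmic moment generating function touches its best upper bound of the required form.

**Key words:** concentration inequality, entropy method, self-bounding function.

**AMS Subject Classification:** Primary 60E15; Secondary 60C05.

## 1 Introduction

Consider a random variable $Z=f(X)$, where $X=(X_1,\ldots,X_n)$ has independent components in a measurable space $\mathscr X$ and $f:\mathscr X^n\to[0,\infty)$ is measurable. One way to ensure that $Z$ stays close to its mean is to control the increments of $f$ by $f$ itself. Write $x^{(i)}$ for the vector $x$ with its $i$-th coordinate removed, fix measurable functions $f_i:\mathscr X^{n-1}\to\mathbb R$, and set

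$$\Delta_i(x)=f(x)-f_i(x^{(i)}),\qquad i=1,\ldots,n .$$

In what follows, $a$ and $b$ are non-negative constants.

**Definition 1.** *We say that $f$ is* $(a,b)$-self-bounding *when, at every point of $\mathscr X^n$,*

$$0\le\Delta_i\le1\ \text{ for all } i\qquad\text{and}\qquad\sum_{i=1}^n\Delta_i\le af+b .$$

Boucheron, Lugosi, and Massart [2] obtained Poisson-type tails for $(a,b)=(1,0)$. General parameters were introduced by McDiarmid and Reed [10], whose upper-tail bound is

$$\mathbb P\{Z\ge\mathbb EZ+t\}\le\exp\left(-\frac{t^2}{2(a\mathbb EZ+b+at)}\right).$$

Maurer [8] worked with the squares of the increments.

**Definition 2.** *We say that $f$ is* weakly $(a,b)$-self-bounding *when, at every point of $\mathscr X^n$,*

$$\sum_{i=1}^n\Delta_i^2\le af+b .$$

For such functions, with $b=0$ and $0\le\Delta_i\le1$, Maurer showed that the lower tail is sub-Gaussian with variance proxy $\max(a,1)\mathbb EZ$. These estimates were sharpened by Boucheron, Lugosi, and Massart [3, Theorem 1]. Our aim is to give a simpler proof of their theorem, which we now state. We write $y_\pm=\max(\pm y,0)$ and use the convention $1/0=\infty$.

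**Theorem 1.** *Suppose that $\mathbb EZ<\infty$, and put $v=a\mathbb EZ+b$ and $c=(3a-1)/6$. Consider any of the following three situations:*

*(i) $f$ is $(a,b)$-self-bounding, $W=Z-\mathbb EZ$, and $\gamma=c_+$;*

*(ii) $f$ is weakly $(a,b)$-self-bounding with all $\Delta_i\ge0$, $W=Z-\mathbb EZ$, and $\gamma=a/2$;*

*(iii) $f$ is weakly $(a,b)$-self-bounding with all $\Delta_i\le1$, $W=\mathbb EZ-Z$, and $\gamma=c_-$.*

*Then, for $0\le\lambda<1/\gamma$,*

$$\log\mathbb E\left[e^{\lambda W}\right]\le\frac{v\lambda^2}{2(1-\gamma\lambda)},\tag{1}$$

*and for every $t>0$,*

$$\mathbb P\{W\ge t\}\le\exp\left(-\frac{t^2}{2(v+\gamma t)}\right).\tag{2}$$

This contains every assertion of [3, Theorem 1], where the right-hand side of (1) must be read as $+\infty$ when $\gamma\lambda\ge1$. In case (iii) it gives slightly more, since the argument of [3] yields (1) on a shorter interval.

Case (ii) is due to Maurer and already has a short proof. The difficulty lies in reaching the constants $c_\pm$ in (i) and (iii). The entropy method of Ledoux [7] and Massart [11] gives a differential inequality for $G(\lambda)=\log\mathbb E[e^{\lambda W}]$. In [3] it is treated by an integration lemma and a comparison lemma for an auxiliary differential equation. The hypotheses of the latter are verified in four regimes, and a further argument checks that the optimal $\lambda$ for the lower tail lies in the range where the comparison is valid. The monograph [4, Chapter 6] follows the same route, and Crowley and Esnaola [6] adapt it to rescaled increments. Maurer's more direct integration [8; 9] gives a sub-Gaussian lower tail with proxy $v$ for $a\ge1$, whereas Theorem 1 gives it for $a\ge1/3$.

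We replace all of these steps by one observation, which is easiest to see for the classical inequality $\lambda G'-G\le v\lambda^2/2$. If $W$ is bounded, the lowest parabola $w\lambda^2/2$ above $G$ either is tangent to $G$ at some $\lambda>0$ or agrees with it to second order at $0$. At the point of contact $2(\lambda G'-G)/\lambda^2=w$, so $w\le v$. Tangency determines $G'$ as well. Hence the extra term $aG'$ produced by self-bounding, which is what complicates the integration, causes no trouble here. Once the parabola is replaced by the curve in (1), each of the three cases reduces to one line.

The two ideas combined here have precedents. Arbel, Marchal, and Nguyen [1, Corollary 2.2] use tangency to compute optimal sub-Gaussian constants of bounded variables, and Lemma 1 below is a one-sided sub-gamma version of their observation. Chen and Wang [5] study points of tangency with sub-gamma bounds for infinitely divisible laws. Fontbona, Gozlan, and Jabir [12] apply a logarithmic Sobolev inequality to an extremizer in their proof of the Otto–Villani theorem.

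Section 2 proves Theorem 1 from two lemmas of one-variable calculus, which are established in Section 3. No result from the papers cited above is assumed.

## 2 Proofs

For a bounded random variable $W$ with mean zero, let

$$G(\lambda)=\log\mathbb E\left[e^{\lambda W}\right],\qquad h(\lambda)=\frac{2\left(\lambda G'(\lambda)-G(\lambda)\right)}{\lambda^2},\qquad\mathbb E_\lambda[U]=\frac{\mathbb E\left[Ue^{\lambda W}\right]}{\mathbb E\left[e^{\lambda W}\right]} .$$

The function $G$ is smooth, $G'(\lambda)=\mathbb E_\lambda[W]$, and $G(0)=G'(0)=0$. Thus both $h(\lambda)$ and $2G(\lambda)/\lambda^2$ extend continuously to $\lambda=0$, with the common value $G''(0)$. Define also

$$\varphi(x)=\frac{2(e^x-x-1)}{x^2}=2\int_0^1(1-s)e^{sx}\,ds .$$

The integral shows that $\varphi$ is positive and increasing on $\mathbb R$, with $\varphi(0)=1$.

Independence enters only through the following inequality of Massart [11]. We include a proof by the standard telescoping and convexity argument (compare [9, Section 3]).

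**Theorem 2.** (MASSART'S MODIFIED LOGARITHMIC SOBOLEV INEQUALITY.) *Let $W$ be a bounded measurable function of $X$ with mean zero, and let each $W_i$ be a bounded measurable function of $X^{(i)}$. Then, for all $\lambda\ge0$,*

$$h(\lambda)\le\mathbb E_\lambda\left[\sum_{i=1}^n(W-W_i)^2\,\varphi\bigl(-\lambda(W-W_i)\bigr)\right].$$

*Proof.* By continuity we may take $\lambda>0$. The function $d(y,u)=y\log(y/u)-y+u$ is non-negative and jointly convex on $(0,\infty)^2$. Let $M_i$ and $U_i$ be the conditional expectations of $e^{\lambda W}$ and $e^{\lambda W_i}$ given $X_1,\ldots,X_i$, and let $M_0=\mathbb E[e^{\lambda W}]$. Then

$$M_i\log M_i-M_{i-1}\log M_{i-1}=d(M_i,U_i)-d(M_{i-1},U_i)+(M_i-M_{i-1})(1+\log U_i).$$

By independence, $U_i$ is a function of $X_1,\ldots,X_{i-1}$, so the last term has mean zero. Take expectations, discard $-d(M_{i-1},U_i)\le0$, sum over $i$, and apply the conditional Jensen inequality:

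$$\mathbb E[M_n\log M_n]-M_0\log M_0\le\sum_{i=1}^n\mathbb E\,d(M_i,U_i)\le\sum_{i=1}^n\mathbb E\,d\left(e^{\lambda W},e^{\lambda W_i}\right).$$

The left-hand side equals $\tfrac12\lambda^2M_0\,h(\lambda)$, while

$$d\left(e^{\lambda W},e^{\lambda W_i}\right)=\tfrac12\lambda^2e^{\lambda W}(W-W_i)^2\varphi\bigl(-\lambda(W-W_i)\bigr).$$

Dividing by $\lambda^2M_0/2$ gives the claim. □

The first lemma selects the single value of $\lambda$ at which Theorem 2 will be used. It holds for every bounded centered random variable.

**Lemma 1.** *Let $W$ be bounded with mean zero, let $\gamma\ge0$, and put*

$$w=\sup_{0<\lambda<1/\gamma}\frac{2(1-\gamma\lambda)G(\lambda)}{\lambda^2}.$$

*There is a point $\lambda\in[0,1/\gamma)$ at which $h(\lambda)\ge0$,*

$$G'(\lambda)=\lambda\left(1-\frac{\gamma\lambda}{2}\right)h(\lambda),\qquad\text{and}\qquad w=h(\lambda)-2\gamma G'(\lambda).\tag{3}$$

The second lemma records two elementary estimates that are also used in [3]. Both are exact to first order at $0$, and the slope $\varphi'(0)=1/3$ is the source of the threshold $a=1/3$.

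**Lemma 2.** *For $x\ge0$,*

$$\left(1+\frac x3\right)\varphi(-x)\le1\qquad\text{and}\qquad\left(1-\frac x6\right)_+^2\varphi(x)\le1 .$$

*Proof of Theorem 1.* Assume first that $f$ and the $f_i$ are bounded. Inequality (1) says that $w\le v$. Fix the point $\lambda$ given by Lemma 1, and abbreviate $h=h(\lambda)$, $G'=G'(\lambda)$, and $\Delta_i=\Delta_i(X)$. By (3), $0\le G'\le\lambda h$.

In cases (i) and (ii) we take $W_i=f_i(X^{(i)})-\mathbb EZ$, so that $W-W_i=\Delta_i$ and $\mathbb E_\lambda[aZ+b]=v+aG'$.

*Case (i).* Since $0\le\Delta_i\le1$, Lemma 2 gives

$$(1+\lambda/3)\,\Delta_i^2\,\varphi(-\lambda\Delta_i)\le\Delta_i\,(1+\lambda\Delta_i/3)\,\varphi(-\lambda\Delta_i)\le\Delta_i .$$

Hence $(1+\lambda/3)h\le v+aG'$ by Theorem 2. Using (3) and $a-2\gamma\le1/3$, we obtain

$$w+aG'\le h+\frac{G'}3\le\left(1+\frac\lambda3\right)h\le v+aG' .$$

*Case (ii).* Here $\varphi(-\lambda\Delta_i)\le1$ and $2\gamma=a$, so (3) and Theorem 2 give

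$$w+aG'=h\le v+aG' .$$

*Case (iii).* Take $W_i=\mathbb EZ-f_i(X^{(i)})$, so that $W-W_i=-\Delta_i$ and $\mathbb E_\lambda[aZ+b]=v-aG'$. Since $\varphi(\lambda\Delta_i)\le\varphi(\lambda)$, Theorem 2 gives $h/\varphi(\lambda)\le v-aG'$. Using (3) and $a+2\gamma\ge1/3$, we obtain

$$w-aG'\le h-\frac{G'}3=\left(1-\frac\lambda3+\frac{\gamma\lambda^2}6\right)h\le\frac h{\varphi(\lambda)}\le v-aG' .$$

The middle inequality follows from Lemma 2. Indeed, the bracket is at most $(1-\lambda/6)^2$ because $\gamma\le1/6$, and it is at most $1-\lambda/6$ because $\gamma\lambda\le1$. It is therefore at most $(1-\lambda/6)_+^2$.

Thus $w\le v$ in all three cases, which proves (1) for bounded functions.

To remove the boundedness assumption, fix $m>0$ and compose $f$ and the $f_i$ with $y\mapsto\min(y_+,m)$. We mark the resulting functions by a tilde. Then $\tilde f=rf$, where $r=m/\max(f,m)\le1$, and $\tilde\Delta_i$ lies between $0$ and $r\Delta_i$. Where $f\le m$, this is because the truncation is non-decreasing and $1$-Lipschitz. Where $f>m$, either $\tilde\Delta_i=0$ or

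$$0<\tilde\Delta_i=m-(f_i)_+\le m-rf_i=r\Delta_i .$$

Since $r^2\le r$ and $r(af+b)\le a\tilde f+b$, the hypotheses of each case pass to $\tilde f$ with the same $a$ and $b$. As $m\to\infty$ we have $\tilde f(X)\to Z$ and $\mathbb E\tilde f(X)\to\mathbb EZ$, so Fatou's lemma gives (1) for $f$.

Finally, if $v>0$, choose $\lambda=t/(v+\gamma t)<1/\gamma$. The right-hand side of (1) then equals $\lambda t/2$, and Markov's inequality gives $\mathbb P\{W\ge t\}\le e^{-\lambda t/2}$, which is (2). If $v=0$, then (1) forces $W=0$ almost surely, and (2) is trivial. □

## 3 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The function $R(\lambda)=2(1-\gamma\lambda)G(\lambda)/\lambda^2$ is continuous on $[0,1/\gamma)$, with $R(0)=h(0)$. We have $0\le G(\lambda)\le\lambda\|W\|_\infty$, the lower bound by Jensen's inequality. Therefore

$$0\le R(\lambda)\le2\left(\frac1\lambda-\gamma\right)\|W\|_\infty\longrightarrow0\qquad\text{as }\lambda\uparrow1/\gamma ,$$

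and $R$ attains its supremum $w\ge0$ at some $\lambda\in[0,1/\gamma)$.

If $\lambda=0$, then $h(0)=w$ and $G'(0)=0$, so (3) holds. If $\lambda>0$, the curve $s\mapsto ws^2/(2(1-\gamma s))$ lies above $G$ and meets it at the interior point $\lambda$. The two functions then have the same value and the same derivative there:

$$G(\lambda)=\frac{w\lambda^2}{2(1-\gamma\lambda)},\qquad G'(\lambda)=\frac{w\lambda(1-\gamma\lambda/2)}{(1-\gamma\lambda)^2}.$$

Substituting in the definition of $h$ gives $h(\lambda)=w/(1-\gamma\lambda)^2\ge0$. The first identity in (3) follows, and then

$$h(\lambda)-2\gamma G'(\lambda)=(1-\gamma\lambda)^2h(\lambda)=w .\qquad\square$$

*Proof of Lemma 2.* The first inequality says that $u(x)=x^2/2-(1+x/3)(e^{-x}+x-1)$ is non-negative. This holds because $u(0)=u'(0)=0$ and $3u''(x)=1-(1+x)e^{-x}\ge0$.

The second is trivial for $x\ge6$. For $0\le x<6$, compare

$$\varphi(x)=\sum_{k\ge0}\frac{2}{(k+2)!}\,x^k\qquad\text{and}\qquad\left(1-\frac x6\right)^{-2}=\sum_{k\ge0}\frac{k+1}{6^k}\,x^k .$$

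Both series start with $1$, and the ratios of consecutive coefficients are $1/(k+3)$ and $(k+2)/(6(k+1))$, respectively. The first ratio never exceeds the second, since $(k+2)(k+3)-6(k+1)=k(k-1)\ge0$. So the first series is bounded by the second term by term. □
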